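\documentclass[twoside,12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{\Large\bf Control Problems with the Maximal Number\\ of Conservation Laws on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time-independent conservation laws that an autonomous control problem, with $n\ge2$ states, dynamics $x^\Delta=u$ and a regular Lagrangian, possesses on every time scale. At most $2n-1$ of them are independent. We show that the energy of the Funk metric of any smooth, positively curved convex body attains this bound. If the body has no continuous affine symmetry, the only point symmetry of this problem is time translation. We then find all problems that attain the bound in two classes. Among Finsler energies, they are the Minkowski and Funk problems. Among real-analytic superlinear Lagrangians with positive definite Hessian in the control, they are the state-independent ones and an explicit magnetic family, and each of these has $n$ point symmetries that do not transform time.
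\end{abstract}

\noindent{\bf AMS Subject Classifications:} 49K05, 34N05, 39A12, 53B40.

\noindent{\bf Keywords:} Time scales, optimal control, conservation laws, Funk metric.

\section{Introduction}

Noether's theorem \cite{noether} turns each continuous symmetry of a variational problem into a conserved quantity, and the same principle holds in optimal control \cite{torres}. How many conserved quantities can this mechanism miss? In continuous time the question has no local content: near a regular point, every autonomous system with $n$ states has $2n-1$ independent first integrals. It becomes a real question when one function is required to be conserved in continuous time and also across jumps of every length.

The calculus on time scales \cite{hilger,BP} is the natural setting for this requirement. Noether's theorem was carried over to it by Bartosiewicz and Torres \cite{BT}, and to control problems by Malinowska and Sidi Ammi \cite{MS}. Symmetries that leave time unchanged give conservation laws \cite[Theorem~3.4]{MS}. Symmetries that transform time in general do not. This was pointed out for \cite{BT} by Anerot, Cresson and Pierret \cite{ACP}, and Remark~\ref{rem:source} below shows it for the second assertion of \cite[Theorem~4.2]{MS}. Across a jump, extremals follow the symplectic Euler scheme. The familiar integrals that this scheme preserves exactly come from affine point symmetries \cite{HLW}, or commute with both parts of a splitting \cite{LR}. Energy is usually recovered by making the time steps unknowns \cite{DK}. Ge and Marsden \cite{GM} showed that, in the absence of other integrals, a symplectic scheme that conserves energy is the exact flow up to a change of time.

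One might therefore expect that a problem without point symmetries keeps few conservation laws on general time scales. We show that it can keep all of them, and that this is a rigid phenomenon. For autonomous problems with dynamics $x^\Delta=u$ in $\R^n$, $n\ge2$, and for time-independent laws, we prove the following.
\begin{itemize}
\item[a)] The energy of a Funk metric has $2n-1$ independent conservation laws valid on every time scale, which is the largest possible number. The Hamiltonian is among them. If the underlying convex body has no continuous affine symmetry, the only point symmetry is time translation (Theorem~\ref{thm:funk}).
\item[b)] The only Finsler energies with $2n-1$ such laws, independent on a dense set, are those of Minkowski and Funk metrics (Theorem~\ref{thm:finsler}).
\item[c)] A real-analytic, regular, superlinear Lagrangian has $2n-1$ such laws only if it is independent of the state or belongs to an explicit magnetic family (Theorem~\ref{thm:analytic}). These problems have $n$ point symmetries, so no example as in a) is real-analytic at $u=0$.
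\end{itemize}

The metric in a) is due to Funk \cite{funk}. It is classical that its geodesics are straight lines, and Okada \cite{okada} described it by a first-order differential equation; see the survey \cite{PT}. The closest result to b) that we know is Busemann's characterization of Minkowski and Funk spaces, among spaces with straight geodesics, by the homothety of their spheres \cite{busemann,PT}. Here straightness is not assumed, and proving it is the main step. The first part of Lemma~\ref{lem:G} is the argument of Ge and Marsden, and the magnetic family in c) extends the well-known fact that the midpoint rule keeps a charged particle on its circle. To our knowledge, the persistence of the Funk integrals on time scales, the identity \eqref{eq:det} and both classifications are new.

\section{Preliminaries}

We use the notation of \cite{BP}. A time scale $\T$ is a nonempty closed subset of $\R$, with jump operators $\sigma,\rho$ and graininess $\mu(t)=\sigma(t)-t$. The delta derivative of $f$ satisfies $f^\sigma=f+\mu f^\Delta$, where $f^\sigma=f\circ\sigma$. It obeys the usual chain rule at points with $\mu(t)=0$, and a function with zero delta derivative is constant.

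Let $n\ge2$, let $\Omega\subset\R^n$ be open and connected, and let $a<b$ be points of $\T$. We consider the problem
\begin{equation}\label{eq:problem}
\int_a^bL(x(t),u(t))\,\Delta t\longrightarrow\min,\qquad x^\Delta(t)=u(t),\quad x(t)\in\Omega .
\end{equation}
The Lagrangian belongs to one of two classes.
\begin{description}
\item[(F)] $L=\frac12F^2$, where $F$ is a Finsler metric on $\Omega$. That is, $F$ is positively homogeneous of degree one in $u$, and for $u\ne0$ it is positive and smooth, with $L_{uu}$ positive definite. We put $\cO=\Omega\times(\R^n\setminus\{0\})$.
\item[(A)] $L$ is real-analytic on $\Omega\times\R^n$ and superlinear in $u$, and $L_{uu}$ is positive definite. We put $\cO=\Omega\times\R^n$.
\end{description}
In both cases the Hamiltonian $H(x,p)=\max_u\,(p\cdot u-L(x,u))$ is smooth on $\cO$, and $H_{pp}$ is positive definite. In class (A) it is real-analytic. In class (F) we have $H=\frac12N^2$, where $N(x,\cdot)$ is the support function of $\{u:F(x,u)\le1\}$.

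Problem \eqref{eq:problem} has no abnormal extremals. After a change of sign of the costate, the weak maximum principle \cite[Theorem~9.4]{HZ}, as used in \cite{MS}, reads $p^\Delta=L_x(x,u)$, $p^\sigma=L_u(x,u)$. Equivalently,
\begin{equation}\label{eq:extremal}
x^\Delta=H_p(x,p^\sigma),\qquad p^\Delta=-H_x(x,p^\sigma).
\end{equation}
By an extremal we mean a solution of \eqref{eq:extremal} with values in $\cO$. We write $X_f=(f_p,-f_x)$ for the Hamiltonian vector field of a function $f$.

\begin{definition}
A \emph{conservation law} is a smooth function $C$ on $\cO$ such that $C(x(t),p(t))$ is constant along every extremal on every time scale. Conservation laws are \emph{independent} at a point if their differentials are linearly independent there. The problem is \emph{maximal} if at each point of a dense subset of $\cO$ there are $2n-1$ independent conservation laws.
\end{definition}

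Taking for $\T$ an interval gives $dC(X_H)=0$. Since $X_H\ne0$ on a dense set, there are never more than $2n-1$ independent conservation laws.

To describe a jump, put
\[
A_h(x,p)=\bigl(x,\;p+hH_x(x,p)\bigr),\qquad B_h(x,p)=\bigl(x+hH_p(x,p),\;p\bigr).
\]
If $\mu(t)=h>0$ and $w=(x(t),p^\sigma(t))$, then \eqref{eq:extremal} says that the extremal jumps from $A_hw$ to $B_hw$. Hence $C$ is a conservation law if and only if
\begin{equation}\label{eq:law}
dC(X_H)=0\quad\text{and}\quad C(A_hw)=C(B_hw)
\end{equation}
whenever $h>0$ and $w$, $A_hw$, $B_hw$ lie in $\cO$. For necessity take $\T=\{0,h\}$. For sufficiency note that \eqref{eq:law} gives $C(x,p)^\Delta=0$.

\begin{definition}
A \emph{point symmetry} is a triple $(\zeta,\xi,\phi)$ of smooth functions of $(t,x)$, with values in $\R$, $\R^n$ and $\R$, such that
\begin{equation}\label{eq:noether}
p\cdot\xi(t,x)-\zeta(t,x)H(x,p)+\phi(t,x)
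\end{equation}
is constant along all extremals for $\T=\R$.
\end{definition}

By the classical Noether theorem, this includes the generator of every family of transformations of $(t,x)$ that leaves the problem invariant up to an exact differential. The triples with $\xi=0$ and constant $\zeta,\phi$ are the time translations.

\section{Conservation Laws without Point Symmetries}

Let $Q\subset\R^n$ be a compact convex body with smooth boundary of positive Gauss curvature, and let $\psi$ be its support function. For $p\ne0$, the point $y(p)=\nabla\psi(p)$ is the point of $\partial Q$ with outer normal $p$. It depends only on the direction of $p$, and $\psi(p)=p\cdot y(p)$.

\begin{definition}\label{def:funk}
Let $c\ne0$, and suppose that $cx$ lies in the interior of $Q$ for all $x\in\Omega$. The \emph{Funk problem} is \eqref{eq:problem} with $L=\frac12F^2$ and
\[
F(x,u)=\inf\{\tau>0:\ u\in\tau(Q-cx)\}.
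\]
\end{definition}

For $c=1$, $F$ is the Funk metric of $Q$. Other values of $c$ give multiples of Funk metrics and of their reverses. The problem is of class (F), and
\begin{equation}\label{eq:N}
N(x,p)=\psi(p)-c\,x\cdot p=p\cdot(y(p)-cx).
\end{equation}

\begin{theorem}\label{thm:funk}
Consider a Funk problem.
\begin{itemize}
\item[(i)] The components of
\[
\theta=\frac p{|p|},\qquad W=|p|\,\bigl(y(p)-cx\bigr)
\]
are conservation laws, and at every point $2n-1$ of them are independent. In particular, the problem is maximal, and $H=\frac12(\theta\cdot W)^2$ is conserved on every time scale.
\item[(ii)] If no nonzero affine vector field is tangent to $\partial Q$, then every point symmetry is a time translation.
\end{itemize}
\end{theorem}

\begin{proof}
Along an extremal put $\nu=N(x,p^\sigma)>0$ and $y=y(p^\sigma)$. By \eqref{eq:N}, equations \eqref{eq:extremal} become
\begin{equation}\label{eq:funkode}
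x^\Delta=\nu\,(y-cx),\qquad p^\Delta=c\nu\,p^\sigma .
\end{equation}
At a point with $\mu=0$ this gives $\theta^\Delta=0$, hence $y(p)^\Delta=0$, and then
\[
W^\Delta=c\nu W-c\nu W=0 .
\]
At a point with $\mu>0$ put $\lambda=1-c\mu\nu$. Then \eqref{eq:funkode} gives
\begin{equation}\label{eq:funkjump}
p=\lambda p^\sigma,\qquad y-cx^\sigma=\lambda\,(y-cx).
\end{equation}
The scalar product of the second equation with $p^\sigma$ is $N(x^\sigma,p^\sigma)=\lambda\nu$, so $\lambda>0$. Therefore $\theta^\sigma=\theta$, $y(p)=y$, and
\[
W^\sigma=\lambda^{-1}|p|\,\lambda\,(y-cx)=W .
\]
Finally, $(x,p)\mapsto(\theta,W,|p|)$ is a diffeomorphism of $\cO$ onto an open subset of $S^{n-1}\times\R^n\times(0,\infty)$, because $c\ne0$. This proves (i).

For (ii), differentiate \eqref{eq:noether} along \eqref{eq:funkode} with $\mu=0$. The result is a sum of terms that are positively homogeneous in $p$ of degrees $0,1,2,3$, and each of them must vanish:
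\begin{gather*}
\phi_t=0,\qquad p\cdot\xi_t+N\,\phi_x\cdot(y-cx)=0,\\
p\cdot\Bigl[c\xi+\bigl(\xi_x-\tfrac12\zeta_t\,\Id\bigr)(y-cx)\Bigr]=0,\qquad \zeta_x\cdot(y-cx)=0 .
\end{gather*}
Fix $(t,x)$ and let $p$ vary, so that $y$ runs over $\partial Q$. The last equation gives $\zeta_x=0$. The third says that the expression in square brackets, an affine vector field in the variable $y$, is tangent to $\partial Q$. So this field vanishes identically, which means that $\xi=0$ and $\xi_x=\frac12\zeta_t\,\Id$. As this holds at every $(t,x)$, we get $\xi\equiv0$ and $\zeta_t=0$. The first two equations now show that $\phi$ is constant.
\end{proof}

\begin{example}\label{ex:body}
The body $Q=\{y:\sum_i(y_i^2+y_i^4)\le1\}$ satisfies the hypothesis of (ii). Indeed, an affine vector field tangent to $\partial Q$ generates a group of affine automorphisms of $Q$. This group preserves the centroid $0$ and the ellipsoid of inertia, which is a ball. So the field is $y\mapsto Sy$ with $S$ skew-symmetric. Tangency gives $\sum_{i,j}S_{ij}y_i^3y_j=0$ on $\partial Q$, hence everywhere by homogeneity, and thus $S=0$. For this body the Lagrangian is $C^1$, and it is real-analytic for $u\ne0$.
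\end{example}

\begin{example}
Let $c=1$. By Theorem~\ref{thm:funk}, on any time scale an extremal moves along the segment from $x(a)$ to a fixed point $y\in\partial Q$. By \eqref{eq:funkjump}, its speed is governed by
\begin{equation}\label{eq:nu}
\nu(t)\bigl(1-\mu(t)\nu(t)\bigr)=N_0:=N(x(a),p(a)).
\end{equation}
\begin{itemize}
\item[a)] If $\T=\R$, then $x(t)=y+e^{-N_0(t-a)}(x(a)-y)$.
\item[b)] If $\T$ is discrete, for instance $h\Z$ or $q^{\mathbb N_0}$, then
\[
x(t)=y+\prod_{s\in[a,t)\cap\T}\bigl(1-\mu(s)\nu(s)\bigr)\,(x(a)-y).
\]
\end{itemize}
There is a geometric reason for this behaviour. The Funk distance $d$ satisfies $F(x,x'-x)=1-e^{-d(x,x')}$, so the cost of a jump depends only on its duration and on the true distance between its endpoints.
\end{example}

\begin{remark}\label{rem:source}
For autonomous problems, \cite[Theorem~4.2]{MS} asserts that $H(x,p^\sigma)\circ\rho$ is constant when $\rho\circ\sigma$ is the identity. For the Funk problem, $H(x,p^\sigma)=\frac12\nu^2$. By \eqref{eq:nu} this can be constant only if $\mu$ is constant. The quantity that is always conserved is $H(x,p)$.

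In fact, in classes (F) and (A) the assertion holds on all finite time scales only if $L$ does not depend on $x$. On $\T=\{0,\varepsilon,\varepsilon+h\}$ it says that $H(B_\varepsilon^{-1}A_hw)=H(w)$. Letting $\varepsilon\to0$ and differentiating twice at $h=0$, we obtain $H_{pp}(H_x,H_x)=0$, that is, $H_x=0$.
\end{remark}

\section{Classification of the Maximal Problems}

All constructions in this section that involve inverses are local, with $h\ge0$ small. Put
\[
\Psi_h=B_h\circ A_h^{-1},\qquad K_h=H\circ B_h^{-1}.
\]
Thus $\Psi_h$ carries an extremal across a jump of length $h$, and $K_0=H$. We need the standard fact that
\begin{equation}\label{eq:flow}
\partial_h\Psi_h=X_{K_h}\circ\Psi_h .
\end{equation}
To check it, fix $z$ and write $A_h^{-1}z=(x,p(h))$. Differentiating in $h$, with the derivatives of $H$ taken at this point, we find
\[
(\Id+hH_{xp})\,p'=-H_x,\qquad \partial_h\Psi_hz=(H_p+hH_{pp}\,p',\ p').
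\]
On the other hand, differentiating $K_h(x+hH_p,p)=H(x,p)$ in $x$ and in $p$ gives
\[
(\Id+hH_{xp})(K_h)_x=H_x,\qquad (K_h)_p=H_p-hH_{pp}(K_h)_x .
\]
Comparing the two displays proves \eqref{eq:flow}. By \eqref{eq:law} and \eqref{eq:flow}, every conservation law satisfies
\begin{equation}\label{eq:commute}
dC(X_{K_h})=0\quad\text{for all small }h\ge0 .
\end{equation}

\begin{definition}
The problem is \emph{exact} at $z_0\in\cO$ if $dH(z_0)\ne0$, and $dK_h\wedge dH=0$ near $z_0$ for all small $h\ge0$.
\end{definition}

Wherever there are $2n-1$ independent conservation laws, \eqref{eq:commute} forces $X_{K_h}$ and $X_H$ to be parallel. By continuity, a maximal problem is exact at every point where $dH\ne0$.

\begin{lemma}\label{lem:G}
Suppose that the problem is exact at $z_0$. Then there is a smooth function $G(h,e)$, defined for small $h\ge0$ and for $e$ near $H(z_0)$, such that near $z_0$
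\begin{equation}\label{eq:G}
H\circ A_h=H\circ B_h=G(h,H).
\end{equation}
Moreover, with $D=G_e\,\partial_h-G_h\,\partial_e$,
\begin{equation}\label{eq:det}
\det\Bigl[D^{\,i+j+1}(hG_h)\Bigr]_{i,j=0}^{n}=0 .
\end{equation}
\end{lemma}

\begin{proof}
Near $z_0$ we can write $K_h=f(h,H)$ with $f(0,e)=e$. Let $G(h,\cdot)$ be the inverse of $f(h,\cdot)$. The definition of $K_h$ gives $H\circ B_h=G(h,H)$. By \eqref{eq:flow}, $\Psi_h$ preserves $H$, so $H\circ A_h=H\circ B_h$.

Let $z(t)=(x(t),p(t))$ be an integral curve of $X_H$ near $z_0$, with energy $E$. Since $X_{K_h}=f_e(h,H)X_H$, we have
\[
\Psi_hz(t)=z(t+s),\qquad s=\int_0^hf_e(h',E)\,dh' .
\]
The shift $s$ does not depend on $t$. Parametrize the curve $G(h,e)=E$ by $s$. Then $dh/ds=1/f_e=G_e$, so that $d/ds=D$ on this curve. Let $\kappa(s)$ be the restriction of $hG_h$ to it.

Put $w=A_h^{-1}z(t)$. Then $G(h,H(w))=E$ and
\[
p(t)-p(t+s)=hH_x(w),\qquad \dot x(t)=H_p(A_hw).
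\]
Differentiating $H(A_hw)=G(h,H(w))$ in $h$, with $w$ fixed, gives $H_p(A_hw)\cdot H_x(w)=G_h$. Therefore
\[
\dot x(t)\cdot\bigl(p(t)-p(t')\bigr)=\kappa(t'-t)
\]
for small $t'-t\ge0$. Differentiate $j+1$ times in $t'$ and $i$ times in $t$:
\[
(-1)^{i+1}\kappa^{(i+j+1)}(t'-t)=x^{(i+1)}(t)\cdot p^{(j+1)}(t').
\]
The matrix on the right, with $0\le i,j\le n$, has rank at most $n$. This is \eqref{eq:det}.
\end{proof}

The next lemma shows that \eqref{eq:det} leaves very few possibilities when $G$ is quasi-homogeneous and algebraic.

\begin{lemma}\label{lem:roots}
Let $\Pi$ be a real polynomial with $\Pi(0)=1$, let $r>0$ and $\beta\ge0$, and put $q=\Pi^r$. Suppose that $G(h,e)=e\,q(he^\beta)$ satisfies \eqref{eq:det} for small $h\ge0$ and $e$ near $1$. Then the multiplicity $m$ of each complex root of $\Pi$ satisfies
\[
mr(1-\beta)\ge1 .
\]
\end{lemma}

\begin{proof}
Use $\eta=he^\beta$ as a parameter on the curve $G=1$. On this curve
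\[
e=\frac1{q(\eta)},\qquad h=\eta\,q(\eta)^\beta,\qquad G_e=q+\beta\eta q',\qquad \frac{dh}{d\eta}=q^{\beta-1}G_e .
\]
Hence the parameter $s$ with $dh/ds=G_e$, and the function $\kappa=hG_h$, are given by
\begin{equation}\label{eq:skappa}
s=\int_0^\eta\Pi(\eta')^{-r(1-\beta)}\,d\eta',\qquad \kappa=r\,\frac{\eta\,\Pi'(\eta)}{\Pi(\eta)} .
\end{equation}
So $\kappa$ is an analytic function of $s$ near $0$. By \eqref{eq:det}, the Wronskian of $\kappa',\dots,\kappa^{(n+1)}$ vanishes. Analytic functions with zero Wronskian are linearly dependent. Thus $\kappa$ solves a nontrivial linear differential equation with constant coefficients, and it extends to an entire function of $s$.

Continue \eqref{eq:skappa} analytically along a polygonal path from $0$ to a root $\eta_0$ of multiplicity $m$, avoiding the other roots. As $\eta_0\ne0$, the function $\kappa$ tends to infinity. If $mr(1-\beta)<1$, then $s$ remains bounded, which is impossible for an entire function.
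\end{proof}

\begin{theorem}\label{thm:finsler}
A problem of class (F) is maximal if and only if it is a Minkowski problem, that is, $F$ does not depend on $x$, or a Funk problem.
\end{theorem}

\begin{proof}
Funk problems are maximal by Theorem~\ref{thm:funk}. If $L$ does not depend on $x$, then by \eqref{eq:law} the components of $p$ and of $x\wedge H_p(p)$ are conservation laws, and $2n-1$ of them are independent wherever $H_p\ne0$.

Conversely, let the problem be maximal, so that it is exact at every point. Fix $x_0\in\Omega$ and put $V=\{p:H(x_0,p)\le1\}$. The boundary of $V$ is compact, and it is connected because $n\ge2$. By Lemma~\ref{lem:G}, for small $h\ge0$ the function $H(x_0,p+hH_x(x_0,p))$ takes a single value $q(h)$ on $\partial V$. Since $H$ and $H_x$ are positively homogeneous of degree two in $p$, we get
\[
G(h,e)=e\,q(he^{1/2}).
\]

The map $p\mapsto p+hH_x(x_0,p)$ is of class $C^1$, and for small $h$ it is a diffeomorphism of a neighbourhood of $V$ onto its image. It sends $\partial V$ injectively into, hence onto, the boundary of $q(h)^{1/2}V$. So it sends $V$ onto $q(h)^{1/2}V$. Comparing volumes, we obtain
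\[
q(h)^{n/2}=\frac1{\operatorname{vol}V}\int_V\det\bigl(\Id+hH_{xp}(x_0,p)\bigr)\,dp=:\Pi(h).
\]
Here $\Pi$ is a polynomial of degree at most $n$. Lemma~\ref{lem:roots}, with $r=2/n$ and $\beta=1/2$, shows that each of its roots has multiplicity at least $n$. Hence $\Pi(h)=(1-c_0h)^n$ for some real $c_0$, possibly zero.

It follows that, for $p\in\partial V$,
\[
N\bigl(x_0,p+hH_x(x_0,p)\bigr)=(1-c_0h)\,N(x_0,p).
\]
The right side is affine in $h$. The Hessian $N_{pp}$ is positive semidefinite with kernel $\R p$. So $H_x(x_0,p)$ is parallel to $p$, and therefore equals $-c_0p$. By homogeneity, and since $x_0$ was arbitrary,
\[
N_x(x,p)=-c(x)\,p\quad\text{on }\cO
\]
for some smooth function $c$. Symmetry of $N_{xx}$ gives $\nabla c(x)\wedge p=0$ for all $p$, so $c$ is constant.

Thus $N(x,p)=\psi(p)-c\,x\cdot p$, where $\psi$ is the support function of the body $Q=cx_0+\{u:F(x_0,u)\le1\}$. Consequently $\{u:F(x,u)\le1\}=Q-cx$ for all $x\in\Omega$. This is a Minkowski problem if $c=0$, and a Funk problem otherwise.
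\end{proof}

In class (A) it is enough to have the conservation laws at one point.

\begin{theorem}\label{thm:analytic}
For a problem of class (A), the following are equivalent.
\begin{itemize}
\item[(i)] At some point there are $2n-1$ independent conservation laws.
\item[(ii)] The problem is exact at some point.
\item[(iii)] Either $L$ does not depend on $x$, or, after a linear change of the state coordinates,
\begin{equation}\label{eq:magnetic}
L(x,u)=\ell(|u|^2)-(Mx+\alpha_0)\cdot u ,
\end{equation}
where $\ell$ is a function, $\alpha_0\in\R^n$, and $M\ne0$ is a matrix for which $M+M^T$ and $MM^T$ are multiples of the identity.
\item[(iv)] The problem is maximal, with real-analytic conservation laws.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (iv) implies (i). Independence is an open condition and $dH\ne0$ on a dense set, so (i) implies (ii).

Assume (iii). The case $L=L(u)$ is handled as in Theorem~\ref{thm:finsler}. In the case \eqref{eq:magnetic}, put $v=p+Mx+\alpha_0$. Then $H$ is a function of $|v|^2$, so $H_p=gv$ and $H_x=gM^Tv$ with a scalar function $g$. Hence $p^\Delta=-M^Tx^\Delta$, and the $n$ components of $p+M^Tx$ are conserved. Also, with $\tau=hg(w)$,
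\begin{equation}\label{eq:vjump}
v(A_hw)=(\Id+\tau M^T)\,v(w),\qquad v(B_hw)=(\Id+\tau M)\,v(w).
\end{equation}
Write $M=c\,\Id+S$ with $S$ skew-symmetric. Then $S^2$ is a multiple of the identity.

If $S=0$, then $v$ is conserved. So is $x\wedge v$, since $v(A_hw)$ and $H_p(w)$ are both multiples of $v(w)$. If $S\ne0$, then a multiple of $S$ is an orthogonal complex structure, and $M$, $M^T$ act as multiplication by two conjugate complex numbers. By \eqref{eq:vjump}, the products $v_i\bar v_j$ of the complex coordinates of $v$ satisfy the second condition in \eqref{eq:law}, and the first follows by differentiating at $h=0$. In this case $(p+M^Tx,v)$ are coordinates on $\cO$. In both cases we have $2n-1$ independent laws wherever $v\ne0$, which proves (iv).

It remains to prove that (ii) implies (iii). We do this in four steps.

\smallskip
\emph{Step 1: a global equation.} Differentiating \eqref{eq:G} twice at $h=0$ gives
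\[
H_{pp}(H_x,H_x)=H_{xx}(H_p,H_p)
\]
on an open set, hence everywhere by analyticity. Let $p=-\alpha(x)$ be the minimum point of $H(x,\cdot)$. There $H_p=0$, so also $H_x=0$. Thus $\min_pH(x,p)$ is constant, and we may assume that it is zero. For $e>0$, the level set $\{H=e\}$ is a bundle of $(n-1)$-spheres over $\Omega$, so it is connected.

The function $H\circ A_h$ is analytic on $\R\times\cO$. The identity $d(H\circ A_h)\wedge dH=0$ holds on an open set, hence everywhere. Therefore
\begin{equation}\label{eq:global}
H\bigl(x,p+hH_x(x,p)\bigr)=G\bigl(h,H(x,p)\bigr)\quad\text{on }\R\times\cO ,
\end{equation}
where $G$ is analytic for $e>0$ and satisfies \eqref{eq:det} there. By the analytic Morse lemma, some fibre contains an analytic curve with parameter $\varrho$ on which $H=\varrho^2$. So $G(h,\varrho^2)$ is analytic and even in $\varrho$, and $G$ is analytic at $e=0$ too.

Put $v=p+\alpha(x)$, and expand in homogeneous polynomials of $v$ with coefficients depending on $x$:
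\[
H=H_2+H_3+\cdots,\qquad H_x=Y_1+Y_2+\cdots .
\]
Here $H_x$ is still the derivative at fixed $p$. With $\partial_x$ denoting the derivative at fixed $v$,
\begin{equation}\label{eq:Y}
Y_1=(\alpha')^T\nabla_vH_2,\qquad Y_j=\partial_xH_j+(\alpha')^T\nabla_vH_{j+1}\quad(j\ge2).
\end{equation}
We write $H_2=\frac12\|v\|^2$, where the norm and its scalar product $\langle\cdot,\cdot\rangle$ may depend on $x$. If $H_x\equiv0$, then $L$ does not depend on $x$. So let $k\ge1$ be the least index with $Y_k\not\equiv0$.

\smallskip
\emph{Step 2: $k=1$.} Fix $x$ with $Y_k(x,\cdot)\not\equiv0$, and put
\[
G^\varepsilon(h,e)=\varepsilon^{-2}G(\varepsilon^{1-k}h,\varepsilon^2e).
\]
This rescaling multiplies $D$ by $\varepsilon^{1-k}$ and $hG_h$ by $\varepsilon^{-2}$, so $G^\varepsilon$ satisfies \eqref{eq:det}. Regard $H$ and $H_x$ as functions of $v$ in the chosen fibre. By \eqref{eq:global},
\[
G^\varepsilon\bigl(h,\varepsilon^{-2}H(\varepsilon v)\bigr)=\varepsilon^{-2}H\bigl(\varepsilon\,[\,v+h\varepsilon^{-k}H_x(\varepsilon v)\,]\bigr).
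\]
The right side and $\varepsilon^{-2}H(\varepsilon v)$ are both analytic at $\varepsilon=0$. Restricting $v$ to a ray, we see that $G^\varepsilon(h,e)$ is jointly analytic near $(\varepsilon,h,e)=(0,0,1)$. Its limit $G^0$ therefore satisfies \eqref{eq:det}, and
\[
G^0\bigl(h,\tfrac12\|v\|^2\bigr)=\tfrac12\|v+hY_k(v)\|^2 .
\]
Hence $G^0(h,e)=e\,q(he^\beta)$, where $\beta=(k-1)/2$ and $q$ is a quadratic polynomial with positive leading coefficient.

By Lemma~\ref{lem:roots} with $r=1$, either $k=1$, or $k=2$ and $q$ has a double root. If $k=2$, then $\langle v,Y_2(v)\rangle$ is odd and depends only on $\|v\|$, so it vanishes. Then $q$ has no linear term, and its roots are simple. Thus $k=1$.

\smallskip
\emph{Step 3: $H_2$ does not depend on $x$, and $\alpha$ is affine.} Write $Y_1=T(x)v$ and $G(h,e)=q(h)e+q_2(h)e^2+\cdots$. The terms of degree two in \eqref{eq:global} give
\begin{equation}\label{eq:deg2}
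\|v+hTv\|^2=q(h)\|v\|^2
\end{equation}
for every $x$. So $q$ is quadratic, and $T(x)$ is an isometry times a nonzero constant that is independent of $x$. The terms of degree three give
\[
H_3(v+hTv)+h\langle v+hTv,Y_2\rangle=q(h)H_3(v).
\]
The coefficient of $h^3$ shows that $H_3\equiv0$. Then $\langle v,Y_2\rangle=0$, and $Y_2=\partial_xH_2$ by \eqref{eq:Y}. The terms of degree four give
\[
H_4(v+hTv)+h\langle v+hTv,Y_3\rangle+\tfrac12h^2\|Y_2\|^2=q(h)H_4(v)+\tfrac14q_2(h)\|v\|^4 .
\]
The coefficient of $h^4$ shows that $H_4=c_4\|v\|^4$ with a constant $c_4$. Then $Y_3=4c_4\|v\|^2Tv$ by \eqref{eq:Y}. By \eqref{eq:deg2}, all terms of the last equation except the one with $Y_2$ are multiples of $\|v\|^4$. So $\|Y_2\|$ is constant on the unit sphere.

If this constant were nonzero, then $v\mapsto Y_2/\|Y_2\|$ would be an even map of the sphere to itself, and it would be homotopic to the identity because $\langle v,Y_2\rangle=0$. But an even map has even degree. Hence $Y_2=0$, that is, $H_2$ does not depend on $x$.

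After a linear change of coordinates, $\|v\|=|v|$ and $T=(\alpha')^T$. The scalar products $\partial_i\alpha\cdot\partial_j\alpha$ are constant. So $\partial_i\partial_j\alpha\cdot\partial_l\alpha$ is symmetric in $(i,j)$ and skew-symmetric in $(j,l)$, and therefore vanishes. Thus $\alpha(x)=Mx+\alpha_0$ and $T=M^T$. By \eqref{eq:deg2}, $M+M^T$ and $MM^T$ are multiples of the identity.

\smallskip
\emph{Step 4: $H$ is a function of $|v|^2$.} Let $j\ge5$, and suppose that $P=H_2+\dots+H_{j-1}$ is a polynomial in $|v|^2$ with constant coefficients. Then $P_x$ is $Tv$ times a polynomial in $|v|^2$. By \eqref{eq:deg2}, $P(v+hP_x)$ depends only on $h$ and $|v|^2$. The terms of degree $j$ in \eqref{eq:global} therefore give
\[
H_j(v+hTv)+h\langle v+hTv,T\nabla_vH_j\rangle-q(h)H_j(v)=\gamma_j(h)|v|^j ,
\]
where $\gamma_j$ does not depend on $x$, and $\gamma_j=0$ for odd $j$. The coefficient of $h^j$ on the left is $H_j(Tv)$. So $H_j$ is a constant multiple of $|v|^j$. By induction and analyticity, $H$ is a function of $|p+Mx+\alpha_0|^2$. Its Legendre transform has the form \eqref{eq:magnetic}.
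\end{proof}

\begin{corollary}
Consider a problem of class (A).
\begin{itemize}
\item[(i)] If its only point symmetries are time translations, then it has at most $2n-2$ independent conservation laws at each point.
\item[(ii)] If $H(x,p)$ is conserved on every time scale, then the continuous-time system has a real-analytic first integral on $\cO$ that is independent of $H$ on a dense set.
\end{itemize}
\end{corollary}

\begin{proof}
Every problem in Theorem~\ref{thm:analytic}(iii) conserves $p+M^Tx$, where $M=0$ if $L$ does not depend on $x$. Its components are $n$ point symmetries with $\zeta=0$ and $\xi\ne0$. This proves (i).

For (ii), the Taylor coefficients of $K_h$ at $h=0$ are real-analytic on $\cO$. By \eqref{eq:commute} with $C=H$, they are first integrals of $X_H$. If none of them is independent of $H$ anywhere, then the problem is exact wherever $dH\ne0$, and Theorem~\ref{thm:analytic}(iv) supplies the required integral. Independence on an open set extends to a dense set by analyticity.
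\end{proof}

\begin{remark}
We close with the scope of these results.
\begin{enumerate}
\item The classifications use only the second condition in \eqref{eq:law}, for small $h$. So they already apply to functions that are conserved on all fine uniform grids.
\item By Example~\ref{ex:body}, part (i) of the corollary fails for $C^1$ Lagrangians that are real-analytic only for $u\ne0$.
\item We have not classified the maximal problems outside the classes (F) and (A), nor the problems that conserve only the Hamiltonian. The latter class is strictly larger. For example, $H=\frac12\sum_ix_i^2p_i^2$ on the positive orthant conserves each $x_ip_i$, but it is neither a Minkowski nor a Funk problem.
\end{enumerate}
\end{remark}

\end{document}
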